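# Reachability in Parametric Timed Automata with Nested Resets and Local Integer Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachability for parametric timed automata with integer parameters is decidable when one clock is compared with parameters, and was recently shown undecidable for two such clocks. We show that what matters is how these clocks are reset. If they can be ordered so that resetting one of them resets all earlier ones, then reachability is decidable in continuous and discrete time, with any number of parametric clocks, nonparametric clocks and unbounded integer parameters. It remains decidable with local parameters, which are chosen afresh whenever a designated clock is reset and are compared with no later clock. With local parameters and linear terms in guards, the problem is not elementary. Together with the two-clock undecidability theorem, our result determines exactly which families of reset sets give a decidable reachability problem. The proof rests on an extension of the Bel'tyukov–Lipshitz theorem: existential Presburger arithmetic stays decidable with positive, arbitrarily nested occurrences of "$z$ is a sum of numbers satisfying $\varphi$", even when $\varphi$ has further free variables.

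## 1 Introduction

Timed automata [2] describe real-time systems by comparing clocks with constants. In the parametric timed automata (PTA) of Alur, Henzinger and Vardi [3], some of these constants are unknown. A clock compared with an unknown is called *parametric*. The *reachability* problem asks whether some parameter values make the language nonempty, and the *safety* problem asks whether some values make it empty.

The border of decidability has mostly been studied by counting clocks and parameters. For integer parameters and continuous time, Beneš, Bezděk, Larsen and Srba [8] proved both problems decidable with one parametric clock, and undecidable with three clocks and one parameter. Discrete-time reachability is decidable with two parametric clocks and one parameter [10, 14]. Tan and Wang [24] recently showed that two clocks and two parameters make it undecidable. For models with several parameters, counting clocks therefore leads no further than [8].

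The case study of [8] suggests a different criterion. Its controller has one clock for time slots and another for frames, and only the first is parametric. But a new frame always starts a new slot, so the two clocks are not independent. We call resets *nested* if the parametric clocks can be ordered so that resetting one resets all earlier ones. Such a hierarchy also gives parameters a natural scope: a slot length may be constant within a frame and change between frames. We call such parameters *local*.

Our results, summarised in Table 1, are as follows.

1. Reachability is decidable for nested PTA with integer parameters, global or local, in continuous and discrete time. There is no bound on the number of clocks or parameters, and nonparametric clocks may be reset arbitrarily. If all clocks are nested, the parameters may also be real.
2. With local parameters and linear terms in guards, the problem is not elementary.
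3. For ordinary PTA with integer parameters, a family of permitted reset sets gives a decidable reachability problem exactly when it is a chain. The negative half comes from [24].

**Table 1.** Decidability with arbitrarily many integer parameters. Our main results are in bold.

| Parametric clocks | Reachability | Safety |
|---|---|---|
| one | decidable [3, 8] | decidable [3, 8] |
| any number, nested | **decidable** | undecidable (Lemma 1) |
| any number, nested, local parameters, linear guards | **decidable, not elementary** | undecidable (Lemma 1) |
| two, reset independently | undecidable [24] | undecidable (Lemma 1) |

The main step is a decidability theorem for existential linear arithmetic with a one-dimensional Kleene star whose body may contain free variables (Theorem 3). Its proof uses nonstandard models and gives no upper complexity bound.

*Related work.* André [4] surveys the decidable classes of PTA. Known classes with many parametric clocks bound the integer parameters [17], use each parameter only as a lower or only as an upper bound [16], or update all clocks at every parametric comparison [6]. André, Arcile and Lefaucheux [5] describe the execution times of one-clock PTA by regular expressions. They decide one opacity problem using arithmetic with divisibility, and derive undecidability of another from Hilbert's tenth problem. Their setting corresponds to two nested clocks of which the outer one is never reset. Our Lemma 3 iterates their decomposition of runs, and Lemma 1 is a variation on their negative result.

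Bel'tyukov [7] and Lipshitz [20] proved that existential Presburger arithmetic with divisibility is decidable. In our logic, divisibility is the star of a singleton. Dang, Ibarra and Sun [11] solved a related class of quadratic Diophantine systems. The stars of [15, 23] apply to vectors but hold no variable fixed, so they define only semilinear sets. Lemma 9 adapts Lipshitz's local-to-global principle, using a version of the divisibility modules of [12, 19]. Integer divisibility was treated axiomatically by van den Dries and Wilkie [13]. Our new ingredient is Lemma 7, which replaces unboundedly many summands, each with its own witnesses, by a finite system of constraints.

## 2 Definitions

Let $\mathbb N_0$ be the set of nonnegative integers. Fix finite sets of clocks and parameters. A *term* is an affine combination of parameters with integer coefficients. A *guard* is a conjunction of constraints $x\bowtie t$ and $t\bowtie t'$, where $x$ is a clock, $t,t'$ are terms and ${\bowtie}\in\{<,\le,=,\ge,>\}$.

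**Definition 1 (PTA).** A *parametric timed automaton* consists of finitely many locations, an initial location, a set of final locations, and finitely many transitions $\ell\xrightarrow{g,R}\ell'$, where $g$ is a guard and $R$ is a set of clocks. A clock is *parametric* if it is compared with a term containing a parameter. The PTA is *simple* if every constraint compares a clock with one parameter or one constant.

Simple PTA are the model of [8]. We omit actions and invariants, which can be removed without affecting emptiness [8].

A configuration consists of a location, a valuation $\nu$ of the clocks in $\mathbb R_{\ge0}$, and a valuation of the parameters in $\mathbb N_0$. Initially all clocks are zero. A delay adds the same amount to all clocks. This amount is a nonnegative real in continuous time and a nonnegative integer in discrete time. A transition can be taken when its guard holds, and it sets the clocks of $R$ to zero.

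**Definition 2 (Nested PTA).** A PTA is *nested* if there is a list $x_1,\dots,x_n$ of clocks, containing all parametric clocks, such that every transition satisfies
$$R\cap\{x_1,\dots,x_n\}=\{x_1,\dots,x_k\}$$
for some $k\in\{0,\dots,n\}$. We call $k$ the *rank* of the transition. Clocks outside the list are *free*.

**Definition 3 (Local Parameters).** In a *nested PTA with local parameters*, each parameter has a *level* in $\{1,\dots,n,\infty\}$. Terms compared with $x_j$ contain only parameters of level at least $j$. A transition of rank $k$, after its guard has been checked, gives arbitrary new values to all parameters of level at most $k$.

Parameters of level $\infty$ are *global* and never change. An ordinary nested PTA has only global parameters. Every PTA with one parametric clock is nested.

**Problem 1 (Reachability).** Is there an initial parameter valuation for which some run reaches a final location?

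**Problem 2 (Safety).** Is there an initial parameter valuation for which no run reaches a final location?

The fire alarm controller of [8] resets its frame clock only together with its slot clock. Replacing its frame bound 20 by a parameter therefore gives a nested PTA, in which the sensor clocks are free. Our theorem decides whether such a protocol avoids its error locations for all integer slot and frame lengths that satisfy given linear constraints.

For an example with a local parameter, let $x_1,x_2,x_3$ measure slots, frames and superframes. The slot length $p$ has level 2, so it is chosen anew for each frame, and it must lie in $[a,b]$. A frame consists of whole slots and lasts between $c$ and $d$. A superframe consists of whole frames and lasts exactly $s$. Write $X^*$ for the set of finite sums of elements of $X$, with repetitions and the empty sum allowed. A superframe can be completed exactly when
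$$s\in\bigl\{f \mid c\le f\le d\ \wedge\ \exists p\,(a\le p\le b\ \wedge\ f\in\{p\}^*)\bigr\}^*. \tag{1}$$

## 3 Lower Bounds

We first describe the limits of any positive result. The following theorem deals with independent resets.

**Theorem 1 (Tan and Wang [24, Section 2.2]).** *Reachability is undecidable, in discrete and continuous time, for simple PTA with two clocks and two integer parameters in which every transition resets exactly one clock.*

For safety, even nested resets are too much.

**Lemma 1.** *Safety is undecidable, in both semantics, for simple PTA with arbitrarily many global integer parameters and two clocks $x,y$, where $y$ is never reset.*

*Proof.* Solvability of polynomial equations in positive integers is undecidable [21]. For $T(u)=u(u+1)$ we have $T(u+v)=T(u)+T(v)+2uv$. It therefore suffices to consider systems of equations $u=1$, $u+v=w$ and $uv=w$, where for each product the linear equations force $v=u+1$.

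Take the unknowns as parameters. To *wait $u$* is to take a transition with guard $x=u$ that resets $x$. Every test of $y$ below also requires $x=0$. The automaton has the following accepting branches.

- For each parameter $u$, test $x=0\wedge x=u$.
- For $u=1$, test $x=u\wedge x>1$.
- For $u+v=w$, wait $u$, wait $v$, and test $y<w$ or $y>w$.
- For $uv=w$, wait $u$ any number of times, test $y<w$, wait $u$, and test $y>w$. There is a symmetric branch for $v$.
- For $uv=w$, wait $u$ at least once, wait $v$ at least once, and test $y=w$.

The first four kinds of branch all fail exactly when the parameters are positive, the linear equations hold, and for each product $w=muv$ with an integer $m\ge1$. Here we use that $u$ and $v=u+1$ are coprime. The last branch then succeeds exactly when $m\ge2$. Indeed, it succeeds if $m\ge2$, whereas $ku+lv=uv$ with $l\ge1$ forces $u\mid l$ and so $k=0$. The safe valuations are thus the solutions of the system. ∎

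**Theorem 2.** *Reachability for nested PTA with local integer parameters and the guards of Section 2 is not elementary, in either semantics, even without free clocks.*

*Proof (Idea).* A few additional levels can test whether a set of frame durations has greatest common divisor 1. Let $Q$ be a product of distinct primes. A set of numbers $Q/s$, with $s$ a prime factor of $Q$, has gcd 1 only if every prime factor occurs. This gives universal quantification over the factors of $Q$. We use it to turn $N$-fold iteration of a relation into $2^N$-fold iteration. Appendix A contains the full proof. ∎

## 4 Decidability for Nested Resets

We reduce reachability to the truth of sentences built like (1).

*Star arithmetic.* *Star formulas* are given by
$$\varphi::= t\le t'\ \mid\ \varphi\wedge\varphi\ \mid\ \varphi\vee\varphi\ \mid\ \exists w\,\varphi\ \mid\ z\in\{w\mid\varphi\}^*.$$
Variables range over $\mathbb N_0$, and $t,t'$ are affine forms with integer coefficients. The last construct binds the single variable $w$. The other free variables of its body stay free and have the same values for all summands.

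The restriction to one bound variable is necessary: $(u,z)\in\{(1,v)\}^*$ would express $z=uv$. Negation must also be excluded, since divisibility and the negated star define $u(u+1)$ as in Lemma 1.

**Theorem 3.** *Truth of star sentences in $\mathbb N_0$ is decidable.*

*Proof (Idea).* We show that a star sentence that holds in some model of a suitable recursive theory holds in $\mathbb N_0$. False sentences can then be enumerated by searching for refutations. A sum of nonstandard length splits into finitely many initial terms and a tail that is infinitely larger than every term of nonstandard index. The tail is subject only to divisibility conditions. By compactness, finitely many descriptions of summands suffice to meet these conditions at each prime separately. A local-to-global argument combines them into an integer solution. Appendix B contains the full proof. ∎

*Removing fractional parts.* A *tick system* is a nested PTA with local parameters and no free clocks, in which time passes only along special unguarded transitions. These *ticks* add 1 to every clock and reset nothing. Tick systems are a many-clock version of the 0/1-timed automata of [3, 8].

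**Lemma 2.** *For a nested PTA with local integer parameters, in either semantics, one can construct a tick system that reaches a final location from the same initial parameter valuations.*

*Proof.* Add a clock $x_0$, outside the list, that is never reset or tested. Let $c_{\max}\ge0$ bound the constants compared with free clocks, and write $\mathit{fr}$ for the fractional part. The *class* of a valuation $\nu$ records

- $\min(\lfloor\nu(y)\rfloor,c_{\max}+1)$ for each free clock $y$;
- the order of the fractional parts of all clocks, and which of them are zero.

There are finitely many classes. As for regions [2], the class determines the truth of constraints on free clocks, the class after a reset, and the next class entered during a delay.

For $1\le j\le n$ put
$$X_j=\begin{cases}\lfloor\nu(x_j)\rfloor+1&\text{if }\mathit{fr}(\nu(x_j))>\mathit{fr}(\nu(x_0)),\\ \lfloor\nu(x_j)\rfloor&\text{otherwise.}\end{cases}$$
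Then $X_j=\lfloor\nu(x_0)\rfloor-\lfloor\nu(x_0)-\nu(x_j)\rfloor$ counts the integer instants since the last reset of $x_j$. It becomes zero at a reset. During a delay, all $X_j$ increase by 1 exactly when $x_0$ reaches an integer.

The difference $\nu(x_j)-X_j$ lies in $(-1,1)$, and the class determines its sign. For an integer $t$, the sign of $\nu(x_j)-t$ is that of $X_j-t$ if $X_j\ne t$, and that of this difference otherwise. Within a class, each constraint $x_j\bowtie t$ is therefore false or equivalent to some $X_j\bowtie' t$.

The tick system has clocks $X_j$, and its locations are pairs of a location and a class. Passing to the next class is a tick if $x_0$ becomes integral, and an unguarded transition of rank 0 otherwise. Original transitions keep their ranks and receive the translated guards. Every run of the PTA maps to a run of this system. Conversely, every step of the system can be matched from each configuration that maps to its source. For discrete time, keep original transitions only in classes where $x_0$ is integral. ∎

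*Construction of the formula.* Write $X$ for the tuple of clock values, $\pi$ for the values of the local parameters and $\gamma$ for those of the global ones.

**Lemma 3.** *For locations $q,q'$ of a tick system, one can construct a star formula $\mathit{Run}_{q,q'}(X,\pi,X',\pi',d,\gamma)$ saying that, under $\gamma$, some run with exactly $d$ ticks leads from $(q,X,\pi)$ to $(q',X',\pi')$.*

*Proof.* Consider a finite graph whose edges are labelled by sets of numbers that are star-definable in terms of $\gamma$. The set of sums along paths between two vertices is again star-definable. Indeed, Kleene's theorem expresses it from the labels by union, sum and star.

We use induction on the number $n$ of clocks. If $n=0$, all parameters are global. Take the disjunction, over all sets $E$ of transitions, of the statement that the guards of $E$ hold and some path within $E$ has $d$ ticks.

Let $n>0$, and first consider runs without transitions of rank $n$. The terms $t_1,\dots,t_m$ compared with $X_n$ are constant along such a run, and $X_n$ does not decrease. The vector $\sigma$ of signs of $X_n-t_i$ therefore changes at most $2m$ times, always at a tick.

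For each $\sigma$, form a system with $n-1$ clocks. Keep the ticks and those transitions of rank below $n$ whose constraints on $X_n$ agree with $\sigma$. Delete these constraints, and regard the parameters of level $n$ as global. The runs with constant sign vector $\sigma$ are described by the formula for this system, together with $X_n'=X_n+d$ and the condition that $X_n$ and $X_n'$ both have sign vector $\sigma$. Composing at most $2m+1$ such runs, separated by single ticks, describes all runs without transitions of rank $n$.

A *period* is a run that starts with all clocks zero and arbitrary values of the local parameters, and whose only transition of rank $n$ is its last. For each pair of locations, the set of tick counts of periods between them is now star-definable in terms of $\gamma$. A transition of rank $n$ resets all clocks and permits any values of the local parameters. Hence periods with matching locations can always be concatenated, and the first paragraph describes the tick counts of sequences of periods.

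Every remaining run consists of a prefix ending with its first transition of rank $n$, a sequence of periods, and a suffix without transitions of rank $n$. The suffix starts with zero clocks and arbitrary local parameter values. All three parts are definable. ∎

**Theorem 4.** *Reachability is decidable for nested PTA with global and local integer parameters, in continuous and discrete time.*

*Proof.* Apply Lemmas 2 and 3. Take the disjunction of the formulas from the initial location to the final ones, set $X=0$, and quantify all other variables existentially. Theorem 3 decides the resulting sentence. ∎

With free clocks, Theorem 4 fails for rational parameters, even for one parametric clock [22]. Without free clocks it extends to them.

**Corollary 1.** *For nested PTA without free clocks, continuous-time reachability is also decidable when the global and local parameters range over the nonnegative rationals or reals.*

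*Proof.* A finite path imposes a system of rational linear constraints on the delays and the successive parameter values. If this system has a real solution, it has a rational one. Introduce a global parameter $u$, require $u\ge1$ in every guard, and replace each constant term $c$ of the original guards by $cu$. The automaton is still nested. Scaling by a common denominator shows that it has an accepting run with integer parameters exactly when the original has one with rational parameters. ∎

Finally, fix a finite nonempty set $\mathcal X$ of clocks and a family $\mathcal R\subseteq2^{\mathcal X}$ containing $\emptyset$. Let $\mathrm{PTA}(\mathcal R)$ consist of the simple PTA whose parametric clocks lie in $\mathcal X$ and whose transitions satisfy $R\cap\mathcal X\in\mathcal R$. They may have any number of other clocks and of global integer parameters.

**Corollary 2.** *In both semantics, reachability for $\mathrm{PTA}(\mathcal R)$ is decidable if and only if $\mathcal R$ is a chain under inclusion. Safety is decidable if and only if $\mathcal R\subseteq\{\emptyset,\mathcal X\}$.*

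*Proof.* If $\mathcal R$ is a chain, Theorem 4 applies. Otherwise there are $R,R'\in\mathcal R$ and clocks $x\in R\setminus R'$, $y\in R'\setminus R$. In the automata of Theorem 1, replace the resets $\{x\}$ and $\{y\}$ by $R$ and $R'$.

If $\mathcal R\subseteq\{\emptyset,\mathcal X\}$, the clocks of $\mathcal X$ are always equal. They can be merged, and safety is decidable for one parametric clock [3, 8]. Otherwise some $R\in\mathcal R$ contains a clock $x$ and omits a clock $y\in\mathcal X$, and Lemma 1 applies. ∎

## 5 Conclusion

Nested resets make reachability decidable for any number of parametric clocks and integer parameters, including parameters that are local to a level of the hierarchy. No other family of reset sets does so. For safety, in contrast, the one-clock theorem of [8] is already the best possible in terms of reset sets.

Our procedure comes with no bound on its running time. The lower bound of Theorem 2 uses local parameters and unboundedly many levels. We leave open whether the general problem is primitive recursive, and whether it is elementary when all parameters are global.

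## A Appendix: Proof of Theorem 2

*Gcd formulas* are built from linear constraints and atoms $a\mid b$ by $\wedge$, $\vee$, $\exists$ and the construct $\mathsf{Cop}\,w.\,\varphi$. The latter says that the positive numbers $w$ satisfying $\varphi$ have greatest common divisor 1. It is false if there are no such numbers.

**Lemma 4.** *Truth of gcd sentences reduces in polynomial time to reachability for nested PTA with local parameters and no free clocks, in either semantics.*

*Proof.* For each formula we build a gadget whose transitions have rank at most some $h\ge2$. Its free variables are parameters of level above $h$. From any configuration at the entry, the exit will be reachable exactly when the formula holds. To *wait $a$* is to take a transition of rank 1 with guard $x_1=a$.

A linear constraint is a guard, conjunction is concatenation, and disjunction is choice. For $a\mid b$, take a transition of rank 2, wait $a$ any number of times, and test $x_1=0\wedge x_2=b$. In the remaining cases let $h$ be the bound for $\varphi$. For $\exists w\,\varphi$, give $w$ level $h+1$ and precede the gadget of $\varphi$ by a transition of that rank.

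For $\mathsf{Cop}\,w.\,\varphi$, give $w$ and a new parameter $W$ level $h+2$. A *frame* does the following.

1. Take a transition of rank $h+2$, test $w>0$, and pass through the gadget of $\varphi$.
2. Take a transition of rank $h+1$ with guard $x_{h+1}=W$.
3. Wait $w$ any number of times, and test $x_1=0\wedge x_{h+1}=W$.
4. Wait $w$ any number of times.

Step 3 ensures $w\mid W$, and the frame lasts $2W$ plus a multiple of $w$. For every positive $w$ satisfying $\varphi$, all sufficiently large multiples of $w$ occur as durations. So the durations have the same gcd as these numbers $w$.

Give a new parameter $z$ level $h+4$. The gadget takes a transition of rank $h+4$, runs some frames, and tests $x_{h+3}=z$ on a transition of rank $h+3$. It then runs some more frames and tests $x_{h+3}=z+1$. Both tests and the first transition of each frame also require $x_1=0$, so no time passes outside frames. The exit is reachable exactly when two consecutive numbers are sums of durations, that is, when the gcd is 1. ∎

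Put $\tau_0=2$ and $\tau_{k+1}=2^{\tau_k}$. In formula sizes, each variable counts as one symbol.

We use the usual simulation of a Turing machine by finitely many registers. The input is read by repeated halving, the two halves of the tape are stored as numbers, and halting configurations repeat. The step relation is then an existential formula over linear constraints.

**Lemma 5.** *Fix $r$. Let $R(u,u')$ be a gcd formula relating tuples of length at most $r$, possibly with further free variables. One can construct a gcd formula $\mathsf{It}_k(R)$ defining the $\tau_k$-fold composition of $R$. Its size is at most $2|R|+2^{O(k)}$, and the construction takes time polynomial in this bound.*

*Proof.* We may assume that $r$ is large enough for the fixed auxiliary relations below. For $k=0$, compose two copies of $R$. Suppose that $\mathsf{It}_k$ is available, and put $N=\tau_k$. The following are definable by a bounded number of applications of $\mathsf{It}_k$ to fixed formulas.

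- The number $2^N$, by iterated doubling.
- The relation "$s<4^N$ and $v=sa$". Start at $(0,0)$ and iterate $(s,v)\mapsto(4s+\delta,4v+\delta a)$, with a choice of $\delta\in\{0,1,2,3\}$ at each step.
- The property "$s<4^N$ is prime". By [1] it can be checked in $N^d$ steps for a fixed $d$, and $d$ nested applications of $\mathsf{It}_k$ describe these steps.

With divisibility we can now define $c\bmod(1+sm)$ for $s<4^N$. As in Gödel's $\beta$-function, the moduli $1+sm$ are pairwise coprime when $m$ is a multiple of $(4^N)!$. By the Chinese remainder theorem, at most $r+2$ existential variables thus encode an arbitrary labelling $s\mapsto(i_s,u_s)$ of the primes below $4^N$ by a number and a tuple.

The formula $\mathsf{It}_{k+1}(R)(u,u')$ guesses such a labelling and a number $Q>0$. Call a prime *marked* if it is below $4^N$ and divides $Q$. Call a marked prime $s$ *correct* if its label is $(2^N,u')$, or if some marked $s'$ satisfies $i_{s'}=i_s+1$ and $R(u_s,u_{s'})$. The formula states that some marked prime has label $(0,u)$, and that
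$$\mathsf{Cop}\,w.\ \exists s\,(s\text{ is marked and correct}\ \wedge\ Q=sw).$$

Suppose it holds. A marked prime that is not correct would divide all these numbers $w$, so every marked prime is correct. Start at the label $(0,u)$ and follow successors. The index increases by 1 each time and there are finitely many marked primes. We therefore reach $(2^N,u')$ after exactly $2^N$ steps of $R$.

Conversely, take an $R$-path of that length. There are at least $L+1$ primes below $L^2$ for $L\ge4$, by inspection for $L=4$ and by the classical bound $\pi(x)\ge x/\ln x$ for $x\ge17$. Label $2^N+1$ primes below $4^N$ with the indexed points of the path, and let $Q$ be their product. Then the formula holds.

The new formula contains $R$ once. The size of the rest grows by at most a constant factor from $k$ to $k+1$. ∎

Consider a Turing machine whose simulation halts within $\tau_k$ steps on inputs of length $k$. By Lemmas 4 and 5, its language reduces in exponential time to our reachability problem. By the time hierarchy theorem, some such language is not elementary. This proves Theorem 2.

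## B Appendix: Proof of Theorem 3

In this appendix $p$ denotes a prime and $v_p$ the $p$-adic valuation, with $v_p(0)=\infty$.

A *system* consists of finitely many variables, linear constraints with integer coefficients, and *rules* $b\leftarrow a_1,\dots,a_r$ with $r\ge1$. The variable $b$ is the *head* and the variables $a_i$ are the *premises*. A *solution* is an assignment in $\mathbb N_0$ that satisfies the linear constraints and has $b\in\{a_1,\dots,a_r\}^*$ for every rule. An assignment is *good at $p$* if every rule has a premise $a$ with $a\ne0$ and $v_p(a)\le v_p(b)$.

Given a system and a prime $p$, it is decidable whether some assignment in $\mathbb N_0$ satisfies the linear constraints and is good at $p$. Indeed, both conditions are recognised by finite automata reading base-$p$ digits [9]. Let $T$ be Peano arithmetic together with all true sentences asserting that no such assignment exists. The theory $T$ is recursively axiomatised and holds in $\mathbb N_0$.

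We read star formulas as formulas of arithmetic. The formula $z\in\{w\mid\psi\}^*$ says that there is a coded sequence $s_1\ge\dots\ge s_N>0$, possibly empty, whose terms satisfy $\psi$ and whose sum is $z$. We shall prove:

> (†) A star sentence that holds in some model of $T$ holds in $\mathbb N_0$.

This implies the theorem. True star sentences can be enumerated, because each has a finite witness. By (†) and the completeness theorem, the false ones are exactly those refutable in $T$, so they can be enumerated too.

*Models.* We use standard facts on models of arithmetic [18]. Let $M$ be a model of $T$. After passing to an elementary extension, we may assume that $M$ is $\aleph_1$-saturated: every finitely satisfiable set of formulas in finitely many variables, over a countable subset of $M$, is realised in $M$. Let $\mathbb Z_M=M\cup-M$ be its ring of integers. Write $a\ll b$ if $n|a|<|b|$ for all $n\in\mathbb N_0$. A *base* is a countable elementary submodel of $M$. Every countable subset of $M$ lies in a base. Systems, tuples and coefficients of linear forms are always standard finite objects.

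Let $K$ be a base and $e$ a tuple in $M$. Define $H_K(e)$ as the set of tuples $e'$ in $M$ such that
$$\lambda(e')=\lambda(e)\quad\text{for every integer linear form $\lambda$ with }|\lambda(e)|\in K.$$
These forms make up a finitely generated group, so finitely many equations suffice. Hence $H_K(e)$ is definable over $K$. It depends only on the *type* of $e$ over $K$, that is, on the set of formulas over $K$ that $e$ satisfies.

**Lemma 6.** *Given a base $K$ and tuples $e_1,\dots,e_m$, there are tuples $\hat e_1,\dots,\hat e_m$ with the same respective types over $K$ such that*
$$H_K(\hat e_1)\times\dots\times H_K(\hat e_m)\subseteq H_K(\hat e_1,\dots,\hat e_m).$$

*Proof.* Choose them in order. Let $D_i$ be the countable subgroup of $\mathbb Z_M$ generated by $K$ and the entries of $\hat e_1,\dots,\hat e_{i-1}$. To the type of $e_i$, in variables $\xi$, add $\lambda(\xi)\ne d$ for every integer linear form $\lambda$ and every $d\in D_i$ with $|d|\notin K$. A finite part of the type is satisfied by a tuple from $K$, and that tuple satisfies all added formulas. So the whole set has a realisation $\hat e_i$.

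Suppose $\sum_i\lambda_i(\hat e_i)\in\pm K$. Then $\lambda_m(\hat e_m)\in D_m$, and hence $\lambda_m(\hat e_m)\in\pm K$. By downward induction, every $\lambda_i(\hat e_i)$ lies in $\pm K$. The sum is therefore constant on the product. ∎

*Certificates.* Let $\varphi(y)$ be a star formula, with $y$ a list of variables, and let $c$ be a tuple in a base $K$. A *certificate for $\varphi(c)$ over $K$* is a system $S$ whose variables include $y$, together with an assignment $e$ in $M$ with $e(y)=c$, such that the following hold.

- **(C1)** Every solution of $S$ satisfies $\varphi(y)$ in $\mathbb N_0$.
- **(C2)** The assignment $e$ satisfies the linear constraints, and $0<e(a)\ll e(b)$ whenever $a$ is a premise of a rule with head $b$.
- **(C3)** For every prime $p$ of $M$ and every set $U$ of at most two variables, some $e'\in H_K(e)$ agrees with $e$ on $U$ and is good at $p$.

The assignment $e$ itself need not satisfy the rules. Conditions (C2) and (C3) depend only on the type of $e$ over $K$.

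**Lemma 7.** *If $c$ lies in a base $K$ and $M\models\varphi(c)$, then $\varphi(c)$ has a certificate over $K$.*

*Proof.* We first describe how to *glue* finitely many pairs $(S_i,e_i)$ that satisfy (C2) and (C3) over $K$ and have $e_i(y)=c$. Rename their variables apart, replace the assignments as in Lemma 6, and take the union. Add variables $y$ with value $c$, and equate them with their copies in every part. The result satisfies (C2). It also satisfies (C3), since Lemma 6 lets us choose $e'$ separately in each part. Both conditions survive the addition of variables with values in $K$ and of linear constraints that the assignment satisfies.

We use induction on $\varphi$, for all $K$ and $c$ at once. A linear constraint is its own certificate. For a disjunction, use a true disjunct. For an existential quantifier, choose a witness in $K$, which is possible by elementarity. For a conjunction, glue two certificates.

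Let $\varphi$ be $z\in\{w\mid\psi(w,y)\}^*$, where $z$ is among the variables $y$. Choose a witnessing sequence $s_1\ge\dots\ge s_N>0$ with code in $K$. Its terms of standard index lie in $K$. If $N$ is standard, glue certificates for the $\psi(s_j,c)$ and require that $z$ be the sum of the $N$ copies of $w$.

Suppose that $N$ is nonstandard. For each nonstandard $i\le N$, choose a base $K_i\supseteq K\cup\{i\}$ and a certificate $(S_i,e_i)$ for $\psi(s_i,c)$ over $K_i$. Since $H_{K_i}(e_i)\subseteq H_K(e_i)$, this pair also satisfies (C3) over $K$. Let $\theta_i(j)$ say:

> for every prime $p$, some $e'\in H_K(e_i)$ has $e'(w)=s_j$ and is good at $p$ for $S_i$.

This is a formula over $K$, and $\theta_i(i)$ holds by (C3). Consequently the set
$$\{n<j\le N: n\in\mathbb N_0\}\ \cup\ \{\neg\theta_i(j): i\le N\text{ nonstandard}\}$$
is not realised in $M$. By saturation, some finite part is not realised. So there are a standard $J$ and finitely many nonstandard indices $i_1,\dots,i_r$ such that
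$$\text{every $j$ with $J<j\le N$ satisfies some }\theta_{i_t}(j). \tag{2}$$
The tail $z'=s_{J+1}+\dots+s_N$ lies in $K$. Since $z'\ge(i_t-J)s_{i_t}$, we have $s_{i_t}\ll z'$ for every $t$.

Glue certificates over $K$ for $\psi(s_1,c),\dots,\psi(s_J,c)$ together with *three* copies of each $(S_{i_t},e_{i_t})$. Let $w_1,\dots,w_J$ be the copies of $w$ in the first $J$ parts, and $a_1,\dots,a_{3r}$ those in the others. Add a variable $b$ with value $z'$, and add the equation and the rule
$$z=w_1+\dots+w_J+b,\qquad b\leftarrow a_1,\dots,a_{3r}.$$

In any solution, all $w_j$ and $a_k$ satisfy $\psi$, which gives (C1). Condition (C2) holds because $0<e_{i_t}(w)\ll z'$ is part of the type of $e_{i_t}$ over $K$.

For (C3), let $p$ and $U$ be given. Within $M$, choose $j$ with $J<j\le N$ that minimises $v_p(s_j)$. Then $v_p(s_j)\le v_p(z')$. By (2), $\theta_{i_t}(j)$ holds for some $t$. One of the three copies of $S_{i_t}$ contains no variable of $U$. In that copy use the assignment provided by $\theta_{i_t}(j)$. In every other part use (C3), preserving the variables of $U$ in that part. Keep $y$ and $b$ unchanged. By Lemma 6, the combined assignment lies in $H_K$ of the glued assignment. It is good at $p$ for the old rules, and the premise with value $s_j$ makes it good for the new rule. ∎

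*Forced divisibility.* Fix a certificate $(S,e)$ over $K$. Let $\Lambda$ be the subgroup of $\mathbb Z_M$ generated by 1 and the values of $e$. It is a free abelian ordered group of finite rank. We identify variables with their values in $\Lambda$. Since $\mathbb N_0\subseteq K$, every $e'\in H_K(e)$ satisfies all integer affine equations that $e$ satisfies.

For a premise $f$, let $C_f$ be the least subspace of $\Lambda\otimes\mathbb Q$ that contains $f$ and contains the head of a rule whenever it contains all its premises.

**Lemma 8.** *If $g\in C_f$ and $|g|\le nf$ for some $n\in\mathbb N_0$, then $g\in\mathbb Qf$.*

*Proof.* The space $C_f$ is spanned by $b_0=f$ and heads $b_1,\dots,b_s$, where $b_k$ is the head of a rule whose premises are rational combinations of $b_0,\dots,b_{k-1}$. Let $D$ be a common denominator of these combinations. If $e'\in H_K(e)$ is good at $p$, then
$$v_p(e'(b_k))\ \ge\ \min_{i<k}v_p(e'(b_i))-v_p(D).$$
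By induction, $v_p(D^ke'(b_k))\ge v_p(e'(f))$. Applying (C3) with $U=\{f,b_k\}$ gives $v_p(D^kb_k)\ge v_p(f)$ for every prime $p$ of $M$. Peano arithmetic proves that $f$ then divides $D^kb_k$.

Hence $D'g=mf$ for some standard $D'>0$ and some $m\in\mathbb Z_M$. The bound on $g$ gives $|m|\le nD'$, so $m$ is standard. ∎

*From local to global solutions.* The next lemma concerns ordinary integers only. Let $V_k$ be the space of rational affine forms in $u_1,\dots,u_k$. The *index* of a nonzero form is the least $k$ such that the form lies in $V_k$. Its *leading coefficient* is the coefficient of $u_k$, or the constant if $k=0$. Rules between forms, goodness of a point, and the spaces $C_f$ are defined as before.

**Lemma 9.** *Let $G\subseteq V_m$ be a finite set of integer forms with positive leading coefficients. Consider finitely many rules with heads and premises in $G$, and assume:*

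- *(a) each premise has smaller index than the head of its rule;*
- *(b) $C_f\cap V_k=\mathbb Qf$ for every premise $f$ of index $k$;*
- *(c) for each prime $p$, some point of $\mathbb Z^m$ is good at $p$.*

*Then at some point of $\mathbb Z^m$ all forms of $G$ are positive and $b\in\{a_1,\dots,a_r\}^*$ for every rule $b\leftarrow a_1,\dots,a_r$.*

*Proof.* For each premise $f$ of index $k\ge1$, we choose a linear map $\rho_f:V_m\to V_k$ such that

1. $\rho_f$ is the identity on $V_k$ and maps $C_f$ into $\mathbb Qf$;
2. $\rho_f(a)\ne0$ for all premises $a\in C_f$;
3. $\rho_f(a)\notin\mathbb Qf$ for all premises $a\notin C_f$.

To do so, use (b) to write $C_f=\mathbb Qf\oplus C'$ and $V_m=V_k\oplus C'\oplus W$. Maps satisfying condition 1 correspond to arbitrary pairs of linear maps $C'\to\mathbb Qf$ and $W\to V_k$. For a given $a$, condition 2 is automatic if $a$ has no $C'$-component, and otherwise excludes a proper affine subspace of these pairs. Condition 3 is automatic if $a$ has no $W$-component. Otherwise it too excludes a proper affine subspace, because $V_k\ne\mathbb Qf$. Finitely many such subspaces cannot cover a rational vector space, so $\rho_f$ exists.

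For each such $f$ and each premise $a$, write
$$\rho_f(a)=\alpha_{f,a}\,f+g_{f,a},\qquad g_{f,a}\in V_{k-1}.$$
If $a\in C_f$, then $g_{f,a}=0$ and $\alpha_{f,a}\neq0$. Otherwise $g_{f,a}\ne0$. Let $F$ consist of the premises and the nonzero forms $g_{f,a}$.

Consider the nonzero numbers among the coefficients of forms in $F$, the matrix entries of the maps $\rho_f$, and the $\alpha_{f,a}$. Call a prime *exceptional* if it divides a numerator or denominator of one of them, or is at most the number of premises. Let $\mathbb Z_{(p)}$ be the ring of rationals with denominator prime to $p$.

We choose integers $n_1,\dots,n_m$ in order, maintaining the following invariant after $k$ choices:

> The forms of $F$ of index at most $k$ are nonzero at $(n_1,\dots,n_k)$. For every prime $p$, this tuple extends to a point of $\mathbb Z_{(p)}^m$ that is good at $p$.

For $k=0$ the invariant follows from (c). Suppose $n_1,\dots,n_{k-1}$ have been chosen. Let $P$ be the finite set of primes that are exceptional or divide the numerator of the value of a form in $F$ of index below $k$.

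For each $p\in P$, take an extension that is good at $p$. It stays good if its $k$-th coordinate is changed by an element of sufficiently large $p$-adic valuation. The Chinese remainder theorem thus gives a residue class of integers $n_k$ that have good extensions for all $p\in P$. Choose $n_k$ in this class so large that the forms of $F$ of index $k$ are nonzero, those of $G$ of index $k$ are positive, and each head of index $k$ is at least the square of each of its premises. The last requirement can be met by (a).

It remains to find good extensions for $p\notin P$. Write $\bar n=(n_1,\dots,n_k)$. The values of all forms in $F$ of index below $k$ are units of $\mathbb Z_{(p)}$. There are two cases.

- *No premise of index $k$ has a value divisible by $p$.* Choose the remaining coordinates in order so that no premise is divisible by $p$. Each premise excludes one residue of its leading variable, and $p$ exceeds the number of premises. All premises are then units, so the point is good.
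- *Some premise $f$ of index $k$ has $p\mid f(\bar n)$.* Give each $u_i$ the value $\rho_f(u_i)(\bar n)$. This extends $\bar n$ to a point of $\mathbb Z_{(p)}^m$ at which every form $h$ has the value $\rho_f(h)(\bar n)$. A premise $a\notin C_f$ has the value $\alpha_{f,a}f(\bar n)+g_{f,a}(\bar n)$, which is a unit. This settles every rule with such a premise. In any other rule the premises and the head lie in $C_f$. The premises are then unit multiples of $f(\bar n)\neq0$. For the head $b$ we have $\rho_f(b)=\beta f$, and $\beta\in\mathbb Z_{(p)}$ because the leading coefficient of $f$ is a unit. So the point is good.

The final point $(n_1,\dots,n_m)$ is good at every prime. In each rule, the head $b$ is therefore a multiple of $\gcd(a_1,\dots,a_r)$. So $b$ is congruent modulo $a_1$ to a sum of premises. A shortest such sum has fewer than $a_1$ terms, since its partial sums are distinct modulo $a_1$. It is thus at most $(\max_i a_i)^2\le b$, and adding copies of $a_1$ gives $b$. ∎

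*Proof of (†).* Let a star sentence hold in $M$. Lemma 7 gives it a certificate $(S,e)$. Let $\Lambda$ be as above. Let $G\subseteq\Lambda$ consist of the nonzero values under $e$ of the variables and of the differences $t'-t$, for the constraints $t\le t'$ of $S$. All elements of $G$ are positive.

Let $\mathbb Z=\Lambda_0\subset\Lambda_1\subset\dots\subset\Lambda_s=\Lambda$ be the nonzero convex subgroups of $\Lambda$. Each $\Lambda_i/\Lambda_{i-1}$ is a free abelian ordered group. The images in it of $G\cap(\Lambda_i\setminus\Lambda_{i-1})$ are positive, so no nontrivial nonnegative combination of them vanishes. By Gordan's theorem of the alternative, some homomorphism of the quotient onto $\mathbb Z$ is positive on all of them. Take a basis of its kernel, followed by an element mapped to 1.

Lifting these bases and listing them in order gives a basis $1,u_1,\dots,u_m$ of $\Lambda$. Elements of $\Lambda$ become integer affine forms, and those of $G$ have positive leading coefficients. We check the hypotheses of Lemma 9.

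(a) If $0<a\ll b$, the least convex subgroup containing $a$ does not contain $b$. So (C2) implies that premises have smaller index than their heads.

(b) Let $f$ be a premise of index $k$. The space $V_k$ lies in the rational span of the least convex subgroup containing $f$. Each of its elements is bounded in absolute value by a standard multiple of $f$, and Lemma 8 applies.

(c) Let $p$ be a standard prime. Take finitely many equations that generate all integer affine equations satisfied by $e$. By (C3), some assignment in $M$ satisfies them and is good at $p$. Since $M\models T$, some assignment in $\mathbb N_0$ does so too. It defines a homomorphism $\Lambda\to\mathbb Z$ fixing 1, that is, a point of $\mathbb Z^m$ that is good at $p$.

Evaluate the variables of $S$ at the point given by Lemma 9. Elements of $G$ stay positive and zero stays zero, so the variables are nonnegative and the linear constraints hold. The rules hold as well. We have a solution of $S$, and by (C1) the sentence is true in $\mathbb N_0$. This proves (†) and Theorem 3. ∎
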